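\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}

\title{Temperature Centering Leaves a Logarithmic Seed Bias\\ on Every Bounded-Degree Expander}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from labeled seeds and centering the temperatures. On a complete weighted block model, de Lara and Bonald proved that centering makes the classifier exact for any numbers of seeds. We show that this insensitivity fails on every bounded-degree expander, and we find the order of the failure. Take any classes of linear size, with seeds drawn at random. If the seeds of one class are outnumbered $R$ to $1$, its label is given to an expected fraction $O(1/\log R)$ of the nodes. For two classes and sparse seeds, the fraction is $\Theta(1/\log R)$ on every such graph, against $O(1/R)$ without centering. Poisson learning obeys the same law. We also construct graphs on which adding correctly labeled seeds takes the accuracy from nearly $1$ to nearly $1/2$, although the temperatures still separate the classes.
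\end{abstract}

\section{Introduction}

A point source of heat in a homogeneous medium creates a steady temperature $T$ that solves Poisson's equation,
$$
-\Delta T=\delta .
$$
The solution is sharply peaked at the source, so the mean temperature of the medium need not be close to the temperature at a typical point. This paper is about the effect of that gap on learning in graphs.

In the method of \citet{zhu}, labeled nodes, called \emph{seeds}, are held at temperature $0$ or $1$, and the other nodes are classified by their temperature at equilibrium. With few seeds, this temperature is often almost constant apart from spikes at the seeds \citep{nadler}, and the constant favors the label with the most seeds. Two remedies subtract it. \citet{delara} center the temperatures by their mean. They prove that the resulting \emph{Dirichlet classifier} is exact on a complete weighted block model, whatever the number of seeds in each block (see also \citealp{bonald}). \citet{calder} replace the seeds by balanced sources and sinks, a method known as \emph{Poisson learning}. Consistency results for related methods concern particular random models, such as high-dimensional mixtures \citep{mai} and stochastic block models of diverging degree \citep{avrachenkov,drenska}. We know of no earlier result that quantifies the bias left after centering on sparse graphs.

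We determine the order of this bias on all bounded-degree expanders. Let each class hold a fixed share of the nodes, and draw its seeds at random. Suppose that label $1$ has $s_1$ seeds and that the other labels have $s_0=Rs_1$ seeds in total. For large $R$, the fraction $\phi$ of the $n$ nodes to which the Dirichlet classifier gives label $1$ satisfies
\begin{equation}\label{eq:intro}
\frac{c}{\log R}\le \E\phi\le \frac{C}{\log R}.
\end{equation}
The lower bound is for two classes and $s_0\log^2R\le cn$. The constants do not depend on $n$, on $s_1$, or on how the classes are placed in the graph. Without centering, $\phi=O(1/R)$. Centering therefore weakens the effect of seed asymmetry from polynomial to logarithmic, and on none of these graphs does it do better. A second bound, valid for all degrees and all positions of the seeds, shows that the theorem of de Lara and Bonald can extend to graphs with a constant spectral gap only if their maximum degree is polynomial in $n$.

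The reason for \eqref{eq:intro} is that the Green function of an expander has a tail of order $1/t$, like the gain in the St.~Petersburg game. The typical value of an average of $s$ such variables grows like $\log s$ \citep{feller}. The contributions of hot and cold seeds cancel in the mean, but at a typical node they differ by an amount of order $\log s_0-\log s_1$. Each contribution can be of order $\log n$, while $R$ may be a constant. We thus need their difference up to an error that does not grow with $n$, with no symmetry or tree structure available, and with weights that depend on all the seeds. Lemma~\ref{lem:dec} provides this. It combines Feller's truncation with two classical tools of potential theory, energy estimates for truncated solutions \citep{stampacchia} and the sweeping of measures.

Section~\ref{sec:dir} expresses the centered temperatures through the Green function, and section~\ref{sec:algo} recalls the classifiers. The bounds are proved in section~\ref{sec:analysis}. Section~\ref{sec:ex} gives an example where more seeds destroy an accurate classification, and section~\ref{sec:conc} lists what remains open.

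\section{Dirichlet problem on graphs}
\label{sec:dir}

This section fixes the notation and writes the centered temperature as a difference of two potentials.

\subsection{Laplacian and Green operator}

Consider a simple connected graph with $n\ge2$ nodes, adjacency matrix $A$ and Laplacian $L$. All degrees are at most $d$, where $d\ge2$. Let
$$
\Lambda=L/d,\qquad P=\Id-\Lambda .
$$
The matrix $P$ is symmetric and stochastic, even if the graph is not regular.

For a set of nodes $B$, let $\pi(B)=|B|/n$, and let $B^+$ consist of $B$ and its neighbors. Means $\bar u$, inner products $\langle u,v\rangle$ and norms $\|u\|_p$ all refer to the probability measure $\pi$. We write $u_+$ and $u_-$ for the positive and negative parts of $u$. A \emph{median} of $u$ is a number $M$ such that $\pi\{u>M\}\le1/2$ and $\pi\{u<M\}\le1/2$. A \emph{density} is a nonnegative vector of mean $1$. For instance, $\delta_a=n\one_{\{a\}}$ is a density.

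The Green operator $G$ is the pseudo-inverse of $\Lambda$. It is symmetric, $Gu$ has mean zero, and $\Lambda Gu=G\Lambda u=u-\bar u$.

\subsection{Centered solution}

Let $S_1$ and $S_0$ be disjoint nonempty sets of hot and cold seeds, of sizes $s_1$ and $s_0$. Write
$$
S=S_0\cup S_1,\qquad s=s_0+s_1,\qquad R=s_0/s_1 .
$$
The temperature $T$ equals $1$ on $S_1$ and $0$ on $S_0$, and satisfies $\Lambda T=0$ outside $S$. By the maximum principle, $0\le T\le1$.

We have $\Lambda T=1-PT\in[0,1]$ on $S_1$ and $\Lambda T=-PT\in[-1,0]$ on $S_0$. Since $\Lambda T$ has mean zero, there are densities $\mu_1,\mu_0$, supported on $S_1,S_0$ respectively, such that
\begin{equation}\label{eq:current}
\Lambda T=J(\mu_1-\mu_0),\qquad J=\langle T,\Lambda T\rangle=\|(\Lambda T)_+\|_1\le \frac{s_1}{n},\qquad \mu_0,\mu_1\le\frac1J .
\end{equation}
Thus $J>0$ is the total heat flow, and the densities describe how the seeds share it. The centered temperature per unit of flow is
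\begin{equation}\label{eq:U}
U=\frac{T-\bar T}{J}=G\mu_1-G\mu_0 .
\end{equation}

\section{Node classification algorithms}
\label{sec:algo}

There are $K\ge2$ labels, and we follow label $1$. The set $S_1$ consists of its seeds, and $S_0$ of all other seeds. We denote by $\phi$ the number of non-seed nodes that receive label $1$, divided by $n$. Ties may be broken in any way.

\subsection{Dirichlet classifier}

The classifier of \citet{delara} solves one Dirichlet problem per label and picks, at each node, the label with the largest centered temperature. The $K$ centered temperatures sum to zero. Label $1$ therefore requires $U\ge0$, and for $K=2$ it is chosen whenever $U>0$. Hence
\begin{equation}\label{eq:phi}
\phi\le\pi\{U\ge0\},\qquad\text{and}\qquad \phi\ge\pi\{U>0\}-1/R\quad\text{if }K=2 .
\end{equation}

\subsection{Variants}

One may center by a weighted mean $\langle\omega,T\rangle$, where the density $\omega$ does not depend on the seeds. Then \eqref{eq:phi} holds with $U$ replaced by $U-\langle\omega,U\rangle$.

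In Poisson learning \citep{calder}, the score of label $1$ solves $Lu=\one_{S_1}-(s_1/s)\one_S$ and has degree-weighted mean zero. It is a positive multiple of $U-\langle\omega,U\rangle$, where $U=G\mu_1-G\mu_0$ is now formed from the \emph{uniform} densities on $S_1$ and $S_0$, and $\omega\le d$ is proportional to the degree. The $K$ scores again sum to zero. So the same version of \eqref{eq:phi} holds, even after multiplying the scores by the positive class weights that Calder et al.\ propose for unbalanced data.

\section{Analysis}
\label{sec:analysis}

We first describe the model, then state four lemmas and deduce the bounds on $\phi$. The lemmas are proved in the appendix.

\subsection{Expander model}

We assume that the second smallest eigenvalue of $L$ is at least $\gamma d$, with $\gamma\in(0,1]$. Thus, for all $u$,
\begin{equation}\label{eq:gap}
\gamma\|u-\bar u\|_2^2\le\langle u,\Lambda u\rangle,\qquad \|Gu\|_2\le\|u\|_2/\gamma .
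\end{equation}
This allows a marked community structure, as section~\ref{sec:ex} illustrates.

The seeds are $s$ distinct random nodes with prescribed labels. We call them \emph{$\kappa$-spread} if, given all the other seeds, each seed falls on any given node with probability at most $\kappa/n$. The main example is uniform sampling without replacement within each class, when each class keeps at least $n/\kappa$ non-seed nodes. The classes play no other role. For $\kappa$-spread seeds, nodes $a\ne b$ and $i,j\in\{0,1\}$,
\begin{equation}\label{eq:spread}
\Pr(a\in S_i)\le\frac{\kappa s_i}{n},\qquad \Pr(a\in S_i,\ b\in S_j)\le\frac{\kappa^2s_is_j}{n^2}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $d,\gamma,\kappa$ and may change from line to line.

\subsection{Green function}

The first lemma shows that potentials concentrate around their median, with an upper tail of exact order $1/t$.

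\begin{lemma}\label{lem:tail}
Let $M$ be a median of a vector $u$.
\begin{enumerate}
\item[(a)] For $t>0$, both $\pi\{u\ge M+t\}$ and $\pi\{u\le M-t\}$ are at most $2\|(\Lambda u)_+\|_1/(\gamma t)$.
\item[(b)] If $u=G\mu$ for a density $\mu$, then $\|(M-u)_+\|_2\le2/\gamma$.
\item[(c)] If moreover $t\ge1$ and $\pi(\supp\mu)\le\gamma^2/(32t)$, then
$$
\pi\{u>M+t\}\ge\frac{\gamma^2}{32(d+1)t}.
$$
\end{enumerate}
\end{lemma}

Let $g_a=G\delta_a$, so that $g_a(x)=g_x(a)$. Choose a median $M_a$ of each $g_a$, and let $M_*$ be the mean of these medians. Define
$$
Z_a=g_a-M_*,\qquad F_a(t)=\pi\{Z_a>t\},\qquad F(t)=\frac1n\sum_aF_a(t).
$$
Subtracting the same constant for all $a$ preserves the symmetry $Z_a(x)=Z_x(a)$. The next lemma shows that it also preserves the tail bounds.

\begin{lemma}\label{lem:green}
There is a vector $z$ with $\|z\|_2\le C$ such that, for all nodes $a$ and all $t>0$,
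$$
F_a(t)\le z(a)/t,\qquad \|(Z_a)_-\|_2\le z(a).
$$
Moreover, $F(t)\ge c/t$ for $1\le t\le cn$.
\end{lemma}

The typical value of a potential will be given by the truncated mean
$$
m(\theta)=\frac1{n^2}\sum_{a,x}\min\bigl(g_a(x),\,M_*+\theta\bigr),
$$
which satisfies
\begin{equation}\label{eq:m}
m(\theta')-m(\theta)=\int_\theta^{\theta'}F(t)\,dt .
\end{equation}

\subsection{Dirichlet problem}

Call a density \emph{flat on $S_i$} if it is supported on $S_i$ and bounded by $17n/(\gamma^2s_i)$. Away from its spikes, the potential of a flat density is close to a constant. This constant depends on the number of seeds, but not on their class or on their weights.

\begin{lemma}\label{lem:dec}
Let the seeds be $\kappa$-spread, let $i\in\{0,1\}$ and let $\alpha\ge1$. Let $\mu$ be a density that is flat on $S_i$ and may depend on all the seeds. Then
$$
G\mu=m(\alpha s_i)+w+r,\qquad \E\|r\|_2^2\le C\alpha,
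$$
where $w\ge0$ vanishes outside the set $B_i=\{x: Z_a(x)>\alpha s_i\text{ for some }a\in S_i\}$.
\end{lemma}

For $R\ge1$, it follows from \eqref{eq:gap} that
\begin{equation}\label{eq:J}
J\ge\frac\gamma n\left(s_1(1-\bar T)^2+s_0\bar T^2\right)\ge\frac{\gamma s_0s_1}{ns}\ge\frac{\gamma s_1}{2n},
\qquad\text{so that}\qquad \mu_0,\mu_1\le\frac{2n}{\gamma s_1}.
\end{equation}
In particular, $\mu_1$ is flat on $S_1$. The density $\mu_0$ need not be flat, because a cold seed next to a hot seed absorbs far more than its share of the flow. This effect is controlled by the parameter
$$
\eta=\frac{s_0}{n}\log^2R .
$$

\begin{lemma}\label{lem:cold}
Let the seeds be $\kappa$-spread, with $R\ge3$ and $\eta\le1$. There is a density $\tilde\mu_0$, flat on $S_0$, such that $\xi=G(\mu_0-\tilde\mu_0)$ satisfies $\E\|\xi\|_1\le C\sqrt\eta$. Here $C$ does not depend on $d$.
\end{lemma}

\subsection{Classification}

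We begin with an explicit bound that needs no randomness. It is useful when cold seeds are plentiful.

\begin{theorem}\label{th:det}
For any seeds and any integer $N$ such that $\gamma N>2\log(en/s)$, the Dirichlet classifier satisfies
$$
\phi\le\frac{s_1d^N}{n}+\frac{2}{\gamma N-2\log(en/s)} .
$$
\end{theorem}

\begin{proof}
Let $q_0=\one_{S_1}$, and let $q_{j+1}$ equal $Pq_j$ outside $S$ and $0$ on $S$. Then $T=\sum_{j\ge0}q_j$, and the means $\bar q_j$ are nonincreasing. Let $V=\sum_{j\ge N}q_j$. We have $T=V$ except at the nodes within distance $N-1$ of $S_1$, of which there are at most $s_1d^N$. It remains to bound $\pi\{V\ge\bar T\}$. If $q_N=0$, then $V=0<\bar T$ and we are done. Otherwise let $h=2\bar q_N/\gamma>0$.

Outside $S$ we have $\Lambda V=q_N$. On $S$ we have $V=0$ and $\Lambda V\le0$. By Lemma~\ref{lem:tail}(a), both tails of $V$ around a median $M\ge0$ are at most $h/t$. Since $V$ vanishes on $S$, the lower tail gives $M\le hn/s$. Therefore
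$$
M-\bar V\le\|(M-V)_+\|_1\le\int_0^{hn/s}\min(1,h/t)\,dt=h\log(en/s).
$$
It follows that
$$
\bar T\ge N\bar q_N+\bar V\ge M+h\left(\frac{\gamma N}{2}-\log\frac{en}{s}\right).
$$
The upper tail bound for $V$ completes the proof.
\end{proof}

Here $d$ and $\gamma$ may vary with $n$. Suppose that $s/n$ is bounded below and that $s_1\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Taking $N=\lfloor\varepsilon\log n/(2\log d)\rfloor$ gives $\phi\to0$ whenever $\gamma\log n/\log d\to\infty$. For two classes of linear size, a vanishing error for all numbers of seeds thus requires $d\ge n^{\Omega(\gamma)}$.

Our main theorem applies to all numbers of seeds, including bounded ones.

\begin{theorem}\label{th:main}
There are positive constants $c,C,R_0$, depending only on $d,\gamma,\kappa$, with the following property. If the seeds are $\kappa$-spread and $R\ge R_0$, the Dirichlet classifier satisfies
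$$
\E\phi\le\frac{C}{\log R}.
$$
If in addition $K=2$ and $s_0\log^2R\le cn$, then
$$
\E\phi\ge\frac{c}{\log R}.
$$
\end{theorem}

\begin{proof}
Let $\ell=\log R$, which we may assume large. If $\eta>1$, then $n/s<\ell^2$, and Theorem~\ref{th:det} with $N=\lfloor\ell/(2\log d)\rfloor$ gives $\phi\le R^{-1/2}+C/\ell$. From now on, $\eta\le1$.

\emph{The shift.} Fix $\alpha\in[1,\ell]$. Apply Lemma~\ref{lem:dec} to $\mu_1$ and to the density $\tilde\mu_0$ of Lemma~\ref{lem:cold}. By \eqref{eq:U},
\begin{equation}\label{eq:dec}
G\mu_1=m(\alpha s_1)+w_1+r_1,\qquad
U=G\mu_1-m(\alpha s_1)-\beta-w_0-r_0-\xi,
\end{equation}
where $\beta=m(\alpha s_0)-m(\alpha s_1)$ is deterministic. By \eqref{eq:m} and Lemma~\ref{lem:green}, $\beta\le C\ell$. Restricting the integral to $[\alpha s_1,cs_0]$ gives $\beta\ge c\log(cR/\alpha)$. Hence
$$
c\ell\le\beta\le C\ell .
$$
Let $D$ be the set of nodes where one of $|r_0|,|r_1|,|\xi|$ is at least $\beta/3$. By Markov's inequality,
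\begin{equation}\label{eq:D}
\E\pi(D)\le\frac{C\alpha}{\ell^2}+\frac{C\sqrt\eta}{\ell}.
\end{equation}
By the symmetry of $Z$, a node $x$ lies in $B_i$ exactly when $S_i$ meets the set $\{Z_x>\alpha s_i\}$. So \eqref{eq:spread} and Lemma~\ref{lem:green} give $\Pr(x\in B_1)\le\kappa z(x)/\alpha$ and $\Pr(x\in B_0\cap B_1)\le\kappa^2z(x)^2/\alpha^2$. Averaging over $x$,
\begin{equation}\label{eq:B}
\E\pi(B_1)\le C/\alpha,\qquad \E\pi(B_0\cap B_1)\le C/\alpha^2 .
\end{equation}

\emph{Upper bound.} Take $\alpha=\ell$. Outside $B_1\cup D$ we have $w_1=0$, so $U\le-\beta+r_1-r_0-\xi<0$. The bound follows from \eqref{eq:phi}, \eqref{eq:D} and \eqref{eq:B}.

\emph{Lower bound.} Take $\alpha=\ell^{2/3}$, and let
$$
H=\{G\mu_1>m(\alpha s_1)+2\beta\}.
$$
Let $M$ be a median of $G\mu_1$. If $M<m(\alpha s_1)-\beta$, then $r_1<-\beta$ on at least half of the nodes, because $w_1\ge0$. This forces $\|r_1\|_2^2\ge\beta^2/2$, which has probability at most $C\alpha/\beta^2\le1/2$. Otherwise $H$ contains $\{G\mu_1>M+3\beta\}$. Lemma~\ref{lem:tail}(c) applies with $t=3\beta$, since $\pi(S_1)\le e^{-\ell}$. We deduce that $\E\pi(H)\ge c/\ell$.

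Now let $x\in H\setminus D$. By \eqref{eq:dec}, $w_1(x)>0$, so $x\in B_1$. If $x\notin B_0$, then $w_0(x)=0$ and $U(x)>2\beta-\beta-2\beta/3>0$. Thus $U>0$ on $H\setminus(D\cup(B_0\cap B_1))$, and
$$
\E\pi\{U>0\}\ge\frac c\ell-\frac{C}{\ell^{4/3}}-\frac{C\sqrt\eta}{\ell}.
$$
For $R_0$ large enough and $\eta$ below a small enough constant, the claim follows from \eqref{eq:phi}.
\end{proof}

Neither reweighting the mean nor passing to Poisson learning changes this rate.

\begin{cor}\label{cor:poisson}
For Poisson learning, both bounds of Theorem~\ref{th:main} hold, and the condition $s_0\log^2R\le cn$ is not needed. Under that condition, both bounds also hold for the Dirichlet classifier centered by any seed-independent density $\omega$, with constants that also depend on $\|\omega\|_\infty$.
\end{cor}

\begin{proof}
In both cases the score is $U-\langle\omega,U\rangle$. For Poisson learning the two densities are flat, so we take $\tilde\mu_0=\mu_0$ and $\xi=0$, and $\eta$ plays no role. The score satisfies \eqref{eq:dec} with $r_0$ replaced by $r_0+\langle G\omega,\mu_1-\tilde\mu_0\rangle$ and $\xi$ replaced by $\xi-\langle\omega,\xi\rangle$. For a flat density $\mu$, Jensen's inequality and \eqref{eq:spread} give
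$$
\E\langle G\omega,\mu\rangle^2\le\E\langle(G\omega)^2,\mu\rangle\le C\|G\omega\|_2^2\le C\|\omega\|_\infty^2 .
$$
Also $|\langle\omega,\xi\rangle|\le\|\omega\|_\infty\|\xi\|_1$. So the moment bounds behind \eqref{eq:D} still hold, and the rest of the proof is unchanged.
\end{proof}

For comparison, consider the binary classifier without centering, which gives label $1$ only where $T\ge1/2$. By \eqref{eq:current} and the lower tail in Lemma~\ref{lem:tail}(a), any median of $T$ is at most $2/(\gamma R)$. For $R\ge8/\gamma$ this is at most $1/4$, and the upper tail gives
$$
\phi\le\frac{8s_1}{\gamma n}\le\frac{8}{\gamma R}.
$$
The lower bound of Theorem~\ref{th:main} is thus a guarantee that centering reduces the bias on every bounded-degree expander. The upper bound is the limit of that reduction.

\section{Example}
\label{sec:ex}

The loss of label $1$ might be blamed on a lack of information in its few seeds. In the following example these seeds suffice, and the threshold alone causes the failure.

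\subsection{Regular block model}

There are two blocks of $n/2$ nodes. Each node has $d_{\rm in}$ neighbors in its own block and $d_{\rm out}$ in the other. Let $d=d_{\rm in}+d_{\rm out}$ and $\lambda=(d_{\rm in}-d_{\rm out})/d$. The vector $\sigma$ equal to $1$ on block $1$ and $-1$ on block $2$ satisfies $P\sigma=\lambda\sigma$. We require that $P$ have norm at most $3/\sqrt d$ on the orthogonal complement of $\{\one,\sigma\}$.

Such graphs exist for all $d_{\rm in},d_{\rm out}\ge3$ and all large $n$ divisible by $4$. Indeed, for fixed $k\ge3$ and $\varepsilon>0$, all nontrivial adjacency eigenvalues of a uniformly random simple $k$-regular graph are at most $2\sqrt{k-1}+\varepsilon$ in absolute value, with probability tending to $1$ \citep{friedman,bordenave}. Take two such graphs on $n/2$ nodes, of degrees $d_{\rm in}$ and $d_{\rm out}$, and set
$$
A=\begin{bmatrix}A_{\rm in}&A_{\rm out}\\A_{\rm out}&A_{\rm in}\end{bmatrix}.
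$$
For small $\varepsilon$, the norm of $A$ on the complement of $\{\one,\sigma\}$ is at most $2\sqrt{d_{\rm in}}+2\sqrt{d_{\rm out}}\le3\sqrt d$.

\subsection{Seed asymmetry}

\begin{prop}
Fix a rational $\lambda\in(0,1)$ and an integer $N\ge2$ such that $(N-1)(1-\lambda)>\lambda+\lambda^N$. Consider any sequence of the above graphs with $d\to\infty$ and $n\ge d^N$. Draw $s_1=\lceil nd^{1/2-N}\rceil$ seeds uniformly from block $1$ and, independently, $s_0$ seeds uniformly from block $2$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $s_0=s_1$, the error rate of the Dirichlet classifier tends to $0$.
\item[(ii)] If $s_0=\lceil nd^{-1/2}\rceil$, then $\phi\to0$ and the error rate tends to $1/2$.
\item[(iii)] In both cases, giving label $1$ to the hottest half of the nodes has an error rate tending to $0$.
\end{enumerate}
\end{prop}

\begin{proof}
For large $d$ we may take $\gamma=1-\lambda$ and $\kappa=4$. Write $u\approx v$ if $\pi\{|u-v|>\varepsilon\}\to0$ in probability for every $\varepsilon>0$.

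Let $1\le j\le N$, and let $\mu$ be flat on a set of $\lceil nd^{1/2-j}\rceil$ seeds within one block. Since $G(\mu-P\mu)=\mu-1$, iteration gives
$$
G\mu=\sum_{i=0}^{j-1}(P^i\mu-1)+GP^j\mu .
$$
The sum equals $-j$ except within distance $j-1$ of these seeds, a set of measure $O(d^{-1/2})$. Next write $\mu=1\pm\sigma+\mu^\perp$, with the sign of the block and with $\mu^\perp$ orthogonal to $\one$ and $\sigma$. We have $\|\mu^\perp\|_2^2\le\|\mu\|_\infty=O(d^{j-1/2})$, so $\|GP^j\mu^\perp\|_2=O(d^{-1/4})$. Hence
$$
G\mu\approx-j\pm\frac{\lambda^j}{1-\lambda}\,\sigma .
$$
In case (i), both $\mu_0$ and $\mu_1$ are flat by \eqref{eq:J}. Thus $U\approx2\lambda^N\sigma/(1-\lambda)$, which has the sign of $\sigma$. In case (ii), $\eta=O(d^{-1/2}\log^2d)$, so $\xi\approx0$ by Lemma~\ref{lem:cold}, whose constant does not depend on $d$. Thus
$$
U\approx-(N-1)+\frac{\lambda+\lambda^N}{1-\lambda}\,\sigma ,
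$$
which is negative on both blocks. In both cases the limiting value on block $1$ exceeds that on block $2$, which proves (iii).
\end{proof}

For instance, if $d_{\rm in}=2d_{\rm out}$, then $N=2$ is allowed. Multiplying the number of seeds of block $2$ by $d$ then turns an almost perfect classifier into an almost constant one, although every added label is correct. In general the shift $N-1$ is asymptotic to $\log R/\log d$.

\section{Conclusion}
\label{sec:conc}

On the complete block model, centering removes the effect of seed asymmetry. On every bounded-degree expander it leaves a shift of order $\log R$ when the seeds are sparse. In binary classification, the outnumbered label then keeps a fraction of order $1/\log R$ of the nodes. This decay is slow and our constants are large, so the result is compatible with the robustness that \citet{delara} observed at moderate asymmetry.

Several questions remain. We have no matching lower bound for the Dirichlet classifier when $s_0\log^2R$ is large compared with $n$. The stochastic block model with constant average degree is not a bounded-degree expander, so Theorem~\ref{th:main} does not cover it. Finally, the example suggests centering by a quantile when class sizes are known, and it would be useful to have a provably robust threshold when they are not.

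\appendix

\section*{Appendix A: Proof of Lemma \ref{lem:tail}}

Let $v=f(u)$, where $f$ is nondecreasing and $1$-Lipschitz, and suppose that $v$ vanishes on at least half of the nodes. The Cauchy--Schwarz inequality gives $\bar v^2\le\|v\|_2^2/2$. By \eqref{eq:gap},
\begin{equation}\label{eq:energy}
\frac\gamma2\|v\|_2^2\le\langle v,\Lambda v\rangle\le\langle v,\Lambda u\rangle .
\end{equation}
The second inequality holds edge by edge, since $\langle v,\Lambda u\rangle=\frac1{nd}\sum_{\{x,y\}}(v(x)-v(y))(u(x)-u(y))$, where the sum is over edges.

(a) Take $v=\min((u-M)_+,t)$ in \eqref{eq:energy}. We get $\frac\gamma2t^2\pi\{u\ge M+t\}\le t\|(\Lambda u)_+\|_1$. For the lower tail, replace $u$ by $-u$, and note that $\|(\Lambda u)_-\|_1=\|(\Lambda u)_+\|_1$.

(b) Take $v=-(M-u)_+$. Since $\Lambda u=\mu-1\ge-1$, we get $\frac\gamma2\|v\|_2^2\le\|v\|_1\le\|v\|_2$.

(c) We first record the effect of truncating a potential. Let $u=G\mu$ for a density $\mu$, let $M$ be \emph{any} real number and let $t>0$. Set
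$$
B=\{u>M+t\},\qquad v=\min(u,M+t),\qquad \nu=1+\Lambda v .
$$
Then
\begin{equation}\label{eq:sweep}
\nu\text{ is a density},\qquad \nu=\mu\text{ outside }B^+,\qquad \nu\le1+t+P(M-u)_+ .
\end{equation}
Indeed, $\nu$ has mean $1$. On $B$, the vector $v$ attains its maximum, so $\nu\ge1$. Outside $B$, we have $v=u$ and $Pv\le Pu$, so $\nu\ge1+\Lambda u=\mu$, with equality outside $B^+$. The last bound follows from $M-(M-u)_+\le v\le M+t$.

Now let $M$ be a median, let $t\ge1$, and set $p=\pi(B^+\cup\supp\mu)$. By \eqref{eq:sweep}, part (b) and the Cauchy--Schwarz inequality,
$$
1=\|\nu\|_1\le2tp+2\sqrt p/\gamma .
$$
One of the two terms is at least $1/2$, so $p\ge\gamma^2/(16t)$. The claim follows from $p\le(d+1)\pi(B)+\pi(\supp\mu)$. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:green}}

Fix a node $a$, and let $t_0=16(d+1)/\gamma$. By Lemma~\ref{lem:tail}(a), $\pi\{|g_b-M_b|\ge t_0\}\le1/(4(d+1))$ for each $b$. Hence some node $x\ne a$ satisfies $|g_b(x)-M_b|<t_0$ for all $b\in\{a\}^+$. By symmetry,
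$$
g_a(x)-\sum_bP_{ab}\,g_b(x)=(\Lambda g_x)(a)=-1 .
$$
Thus $|M_a-\sum_bP_{ab}M_b|\le1+2t_0$ for every $a$. By \eqref{eq:gap}, the vector $(M_a-M_*)_a$ has $2$-norm at most $(1+2t_0)/\gamma$. Set
$$
z(a)=2|M_a-M_*|+4/\gamma ,
$$
so that $\|z\|_2\le C$.

If $t\le2|M_a-M_*|$, then $F_a(t)\le1\le z(a)/t$. Otherwise $Z_a>t$ implies $g_a>M_a+t/2$, and Lemma~\ref{lem:tail}(a) gives $F_a(t)\le4/(\gamma t)$. The bound on $(Z_a)_-$ follows from Lemma~\ref{lem:tail}(b).

Finally, by Chebyshev's inequality, at least half of the nodes $a$ satisfy $|M_a-M_*|\le C$. For these nodes and $1\le t\le cn$, Lemma~\ref{lem:tail}(c) gives $F_a(t)\ge\pi\{g_a>M_a+t+C\}\ge c/t$. \qed

\section*{Appendix C: Proof of Lemma \ref{lem:dec}}

Let $\theta=\alpha s_i\ge1$. For each node $a$, define
$$
v_a=\min(g_a,M_*+\theta),\qquad \nu_a=1+\Lambda v_a,\qquad \psi(a)=\bar v_a .
$$
Then $\bar\psi=m(\theta)$ and $g_a=\psi(a)+G\nu_a+(Z_a-\theta)_+$. Write $\mu=\sum_{a\in S_i}p_a\delta_a$, where $\sum_ap_a=1$ and $0\le p_a\le C/s_i$. The decomposition holds with
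$$
w=\sum_{a\in S_i}p_a(Z_a-\theta)_+,\qquad
r=\sum_{a\in S_i}p_a(\psi(a)-\bar\psi)+G\sum_{a\in S_i}p_a\nu_a .
$$
The vector $w$ has the stated properties. We bound both terms of $r$ through the deterministic density $\rho=\frac1n\sum_a\nu_a$.

\emph{The density $\rho$.} By \eqref{eq:sweep} with $M=M_*$ and $t=\theta$,
$$
0\le\nu_a(x)\le\delta_a(x)+\sum_{y\in\{x\}^+}\Bigl((1+\theta)\one_{\{Z_a(y)>\theta\}}+Z_a(y)_-\Bigr).
$$
Average over $a$, and use $Z_a(y)=Z_y(a)$ together with Lemma~\ref{lem:green}. This gives
$$
\rho(x)\le1+3\sum_{y\in\{x\}^+}z(y),\qquad\text{so}\qquad \|\rho\|_2\le1+3(d+1)\|z\|_2\le C .
$$

\emph{First term.} Since $v_a(x)=v_x(a)$, we have $\frac1n\sum_av_a=\psi$, and therefore $\rho=1+\Lambda\psi$. It follows that $\|\psi-\bar\psi\|_2=\|G\rho\|_2\le C$. By Jensen's inequality and \eqref{eq:spread},
$$
\E\Bigl(\sum_{a\in S_i}p_a(\psi(a)-\bar\psi)\Bigr)^2\le\frac{C}{s_i}\,\E\sum_{a\in S_i}(\psi(a)-\bar\psi)^2\le C\|\psi-\bar\psi\|_2^2\le C .
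$$

\emph{Second term.} By \eqref{eq:sweep} and Lemma~\ref{lem:green},
$$
\|\nu_a\|_2^2\le\langle\nu_a,\,1+\theta+P(Z_a)_-\rangle\le1+\theta+z(a)\|\nu_a\|_2 ,
$$
so $\|\nu_a\|_2^2\le2(1+\theta)+z(a)^2$. The vectors $\nu_a$ are nonnegative, so we may replace each random weight $p_a$ by its upper bound. Expanding the square and using \eqref{eq:spread},
$$
\E\Bigl\|\sum_{a\in S_i}p_a\nu_a\Bigr\|_2^2
\le\frac{C}{s_i^2}\Bigl(\frac{\kappa s_i}{n}\sum_a\|\nu_a\|_2^2+\kappa^2s_i^2\|\rho\|_2^2\Bigr)
\le C\Bigl(\frac{\theta}{s_i}+1\Bigr)\le C\alpha .
$$
Applying $G$ multiplies this bound by at most $\gamma^{-2}$. \qed

\section*{Appendix D: Proof of Lemma \ref{lem:cold}}

In this proof, constants depend only on $\gamma$ and $\kappa$. Let $\ell=\log R\ge1$ and $t_0=8/(\gamma R)$.

\emph{Releasing one seed.} Fix one of the cold seeds, and let $a$ be its random position. Let $T'$ solve the Dirichlet problem without this seed. Then $T'$ depends only on the other seeds, and $T\le T'$ by the maximum principle. As in \eqref{eq:current}, $\|(\Lambda T')_+\|_1\le s_1/n$. Since $T'$ vanishes on at least $s_0/2$ nodes, the lower tail in Lemma~\ref{lem:tail}(a) shows that any median of $T'$ is at most $4/(\gamma R)=t_0/2$. The upper tail then gives $\pi\{T'>t\}\le4s_1/(\gamma nt)$ for $t\ge t_0$. As $T'\le1$ and $t_0\ge1/R$,
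$$
\|(T'-t_0)_+\|_1\le\frac{4s_1\ell}{\gamma n}.
$$
Now $J\mu_0(a)=(PT)(a)\le(PT')(a)$, so $(J\mu_0(a)-t_0)_+\le(P(T'-t_0)_+)(a)$ by convexity. Conditioning on the other seeds, and using that $P$ preserves means, we obtain
$$
\E\,(J\mu_0(a)-t_0)_+\le\frac{4\kappa s_1\ell}{\gamma n}.
$$
Let $\varepsilon=\|(\mu_0-t_0/J)_+\|_1\le1$. Summing over the cold seeds and using $nJ\ge\gamma s_1/2$ from \eqref{eq:J}, we get
\begin{equation}\label{eq:eps}
\E\varepsilon\le C\ell s_0/n .
\end{equation}

\emph{Redistributing the excess.} Define the density
$$
\tilde\mu_0=\min(\mu_0,t_0/J)+\varepsilon\frac{n}{s_0}\one_{S_0}.
$$
It is flat on $S_0$, because $t_0/J\le16n/(\gamma^2s_0)$. The difference $\nu=\mu_0-\tilde\mu_0$ has mean zero and satisfies $\|\nu\|_1\le2\varepsilon$. By \eqref{eq:J}, $\|\nu\|_\infty\le Cn/s_1$, so $\|\nu\|_2^2\le C\varepsilon n/s_1$.

We have $\xi=G\nu=\int_0^\infty e^{-t\Lambda}\nu\,dt$. The matrix $e^{-t\Lambda}$ is doubly stochastic, so it does not increase the $1$-norm. On vectors of mean zero, it multiplies the $2$-norm by at most $e^{-\gamma t}$. Splitting the integral at $\tau=\log(n/s_1)/(2\gamma)$ gives
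$$
\|\xi\|_1\le\tau\|\nu\|_1+\frac{e^{-\gamma\tau}}{\gamma}\|\nu\|_2\le C\varepsilon\log\frac{n}{s_1}+C\sqrt\varepsilon .
$$
Let $p=s_0/n$, so that $\eta=p\ell^2\le1$ and $\log(n/s_1)=\ell+\log(1/p)$. By \eqref{eq:eps} and Jensen's inequality,
$$
\E\|\xi\|_1\le C\left(p\ell^2+p\ell\log(1/p)+\sqrt{p\ell}\right)\le C\sqrt\eta ,
$$
where the last step uses $\sqrt p\log(1/p)\le1$. \qed

\end{document}
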